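\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title{Credible Intervals from Brownian Motion Priors on Manifolds:\\ The Limit Law and Its Geometric Bias}
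\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a Brownian motion prior gives valid credible intervals in regression with values in a compact Riemannian manifold. We find the limiting posterior law of every smooth integral functional of a Lipschitz regression curve. The law is normal with the efficient variance, but its center is displaced by an explicit elliptic operator applied to the integrand. By the maximum principle, no nonconstant integral functional satisfies the Bernstein--von Mises theorem at all true curves under the standard prior. This holds for every manifold and every metric. For heat kernel noise of small variance, the leading part of the drift of the operator is a multiple of the gradient of the scalar curvature. Exact coverage is restored by slowing the Brownian motion, by placing a prior on its speed, or by an explicit correction. The limit law also holds for binary regression on the real line. There it shows that, among log-concave links, only the logistic link always gives valid intervals for the overall success probability.
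\end{abstract}

\section{Introduction}

Directions, rotations and shapes that vary with time are naturally described by curves in a Riemannian manifold. Gaussian process priors are not directly available for such curves. Wang and Lerman~\cite{WL} proposed to use Brownian motion (BM) on the manifold instead. They proved weak consistency for this prior and the contraction rate $n^{-1/4+\epsilon}$ for a discretized version. They also observed numerically that the speed of the BM affects the bias, and they asked how the geometry enters their constants.

A main reason to compute a posterior distribution is to quantify uncertainty, and a contraction rate does not show that this is done correctly. The usual justification is a Bernstein--von Mises (BvM) theorem. It states that the posterior of a functional is asymptotically normal and centered at an efficient estimator. For linear parameter spaces, such theorems were proved by Castillo~\cite{C12} and Castillo and Rousseau~\cite{CR}; see also \cite{RV,MNP} and the approach through Stein's method in~\cite{Rosa}. For real responses with Gaussian noise, conjugacy gives further results on credible sets~\cite{SV,YBP}. For manifold-valued curves there are newer Gaussian-type models~\cite{PBLK} and frequentist inference for conditional Fr\'echet means~\cite{MI}, but we know of no BvM theorem.

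There are two obstacles. First, the standard proof translates the prior in a least favorable direction, and on a curved manifold a translation typically makes Wiener measure singular. Second, the general theorems assume that certain remainders in the expansion of the likelihood are negligible; see (2.12) in~\cite{CR} and (3.5) in~\cite{RV}. The posterior corrections of~\cite{YFHR} rest on similar conditions. The BM prior lies exactly on the boundary where these remainders are of order one.

Our goal is to compute these remainders, and with them the limit law of the posterior and the coverage of its credible intervals.

\subsection{Setting for the Regression Problem}

Let $M$ be a compact connected smooth Riemannian manifold without boundary, with dimension $D\ge1$, distance $\dist_M$ and volume measure $\mu$. Let $p_\tau(x,y)$ be the heat kernel of $\Delta/2$. We observe i.i.d.\ pairs $\{(t_i,y_i)\}_{i=1}^n$ with joint law $P_0^n$. The predictor $t_i$ has density $p$ on $[0,1]$, and given $t_i$ the response has density $q(f_0(t_i),\cdot)$. The unknown is the curve $f_0\in C([0,1],M)$. The model of~\cite{WL} is
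\begin{equation}\label{eq:heat}
q(x,y)=p_{\sigma^2}(x,y).
\end{equation}
We allow any known family of densities $q(x,\cdot)$, $x\in M$, on a measure space $\mathcal Y$, subject to the following assumption. We write $\ell=\log q$, and derivatives always act on $x$.

\begin{assumption}\label{ass}
The function $\ell$ is smooth in $x$, and $\ell$ and each of its covariant derivatives are bounded on $M\times\mathcal Y$. Distinct points of $M$ give distinct distributions. The Fisher information $I(x)=\E_x[\nabla\ell\otimes\nabla\ell]$ is positive definite. The density $p$ is Lipschitz and strictly positive, and $f_0$ is Lipschitz.
\end{assumption}

The family~\eqref{eq:heat} meets these conditions. Indeed, it is smooth and positive. Moreover, the mean of a Laplace eigenfunction $\phi$ under $q(x,\cdot)$ is a fixed nonzero multiple of $\phi(x)$, and eigenfunctions separate points and tangent vectors.

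We use the metric to view $I(x)$ as an operator on $T_xM$. We define a symmetric $3$-tensor $K$ by expanding the Kullback--Leibler divergence:
\[
\mathrm{KL}(x,\exp_xv)=\tfrac12\ip{Iv}{v}-\tfrac16K(v,v,v)+O(|v|^4).
\]
Thus $K$ is the expected third derivative of $\ell$ in normal coordinates. By compactness, $\mathrm{KL}(x,x')$ lies between two positive multiples of $\dist_M(x,x')^2$. We write $d_\infty(f,f')=\max_t\dist_M(f(t),f'(t))$.

\subsection{Bayesian Perspective: The Scaled BM Prior and Integral Functionals}

For $c>0$, let $\Pi_c$ be the law of the diffusion on $M$ with generator $c\Delta/2$ and uniform initial point. The continuous BM prior of~\cite{WL} is $\Pi_1$, and $c$ is the hyperparameter of \cite[Section~5.2]{WL}. The posterior is
\[
\Pi_c(df\mid\text{data})\propto e^{L(f)}\,\Pi_c(df),\qquad
L(f)=\sum_{i=1}^n\big[\ell(f(t_i),y_i)-\ell(f_0(t_i),y_i)\big].
\]
An \emph{integral functional} is a map
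\[
\Psi(f)=\int_0^1\psi(t,f(t))\,dt,
\]
where $\psi$ is smooth in $x$, and $\psi$ and each of its $x$-derivatives are Lipschitz in $t$, uniformly in $x$. Examples are weighted time averages of coordinates and smoothed occupation times. With $I$ and $\nabla\psi$ evaluated along $f_0$, let
\[
\xi=(pI)^{-1}\nabla\psi,\qquad V=\int_0^1\ip{\nabla\psi}{\xi}\,dt,\qquad
\widehat\Psi_n=\Psi(f_0)+\frac1n\sum_{i=1}^n\ip{\xi(t_i)}{\nabla\ell(f_0(t_i),y_i)}.
\]
These are the least favorable direction, the efficient variance and the expansion shared by all efficient estimators. In particular, $\sqrt n(\widehat\Psi_n-\Psi(f_0))$ converges in law to $\mathcal N(0,V)$. We say that \emph{the BvM theorem holds} if the posterior law of $\sqrt n(\Psi(f)-\widehat\Psi_n)$ converges to $\mathcal N(0,V)$. Convergence of posterior laws always means convergence in the bounded Lipschitz metric, in $P_0^n$-probability.

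\subsection{Main Theorems: The Limit Law and the Bias Operator}

The results are expressed through a second order elliptic operator on $M$. In an orthonormal frame, with repeated indices summed, it is
\begin{equation}\label{eq:operator}
\LL\psi=\frac38\,(I^{-1/2})_{kl}\nabla^2_{kl}\psi
-\frac12\,(I^{-1}\nabla\psi)_j\,(I^{-1/2})_{kl}\Big(\nabla_lI_{jk}+\frac14K_{jkl}\Big).
\end{equation}
The associated bias functional is
\[
B(f)=\int_0^1\frac{\LL\psi(t,f(t))}{\sqrt{p(t)}}\,dt .
\]

\subsubsection{The Limit Law}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\Psi$ be an integral functional, and use the prior $\Pi_{c_n}$ with $n^{-1/3}\le c_n\le n^{1/3}$. Set
\[
Y_n=\sqrt n\,\big(\Psi(f)-\widehat\Psi_n\big)-\sqrt{c_n}\,B(f_0).
\]
\begin{enumerate}
\item[(a)] If $c_n\le n^{1/6}$, then the posterior law of $Y_n$ converges to $\mathcal N(0,V)$.
\item[(b)] If $c_n\to\infty$, then the posterior law of $Y_n/\sqrt{c_n}$ converges to the point mass at $0$.
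\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In this setting let $V>0$, and consider the equal-tailed credible interval for $\Psi$ of level $1-\alpha$. Let $\mathcal Z$ be standard normal, with upper $\alpha/2$ quantile $z_{\alpha/2}$.
\begin{enumerate}
\item[(a)] If $c_n\to c\in[0,\infty)$, then the frequentist coverage of the interval converges to
\[
\Pr\Big(\big|\mathcal Z+\sqrt{c/V}\,B(f_0)\big|\le z_{\alpha/2}\Big).
\]
If $c\,B(f_0)=0$, the BvM theorem holds and this limit is $1-\alpha$. Otherwise the BvM theorem fails and the limit is smaller.
\item[(b)] If $c_n\to\infty$ and $B(f_0)\ne0$, then the coverage converges to $0$.
\item[(c)] If $c_n\le n^{1/6}$, then the BvM theorem holds after $\Psi(f)$ is replaced by $\Psi(f)-\sqrt{c_n/n}\,B(f)$.
\end{enumerate}
\end{corollary}

Part (b) shows that making the prior rougher, a common way to protect coverage, has the opposite effect here.

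\subsubsection{Geometry of the Bias}

One might hope that the bias vanishes for a class of functionals that plays the role of the linear ones. On a compact manifold there is no such class.

\begin{theorem}\label{thm:geom}
Let $q$ and $p$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] Suppose that $\psi(t,\cdot)$ is nonconstant for some $t$. Then $V>0$ and $B(f_0)\neq0$ for all $f_0$ in a nonempty $d_\infty$-open set of Lipschitz curves. At these curves the BvM theorem fails under $\Pi_c$ for every fixed $c>0$, and the credible intervals undercover.
\item[(b)] In the model~\eqref{eq:heat} on a symmetric space, $\LL\psi=\frac38\tr(I^{-1/2}\nabla^2\psi)$.
\item[(c)] In the model~\eqref{eq:heat} on any $M$, as $\sigma\to0$ and uniformly on $M$,
\[
\LL\psi=\frac{3\sigma}{8}\Delta\psi+\sigma^3\Big(\frac{3}{32}\ip{\Ric}{\nabla^2\psi}+\frac1{12}\ip{\nabla\Scal}{\nabla\psi}\Big)+O(\sigma^4).
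\]
\end{enumerate}
\end{theorem}

Thus, for small noise, the posterior is pulled toward regions of higher scalar curvature.

\subsection{Main Contributions of This Work}

The first and main contribution is Theorem~\ref{thm:main}. To our knowledge it is the first limit law for a nonparametric posterior in manifold-valued regression, and the formula for the bias is new even for real-valued regression functions with a non-Gaussian likelihood. The closest earlier result is \cite[Theorem~3.1]{CR}. It finds an explicit bias for the squared $L_2$ norm in Gaussian white noise under product priors, and the Hessian term of $\LL$ is an effect of that kind. The first order term comes from the nonquadratic part of the log-likelihood and is absent in white noise. It is built from the same tensors as the parametric bias formula of Cox and Snell~\cite{CS}, but with different weights. See also~\cite{PS} for a Poisson model of growing dimension in which the BvM theorem breaks down.

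The second contribution is the description of when inference fails and how to repair it. Theorem~\ref{thm:geom} shows that every fixed speed fails. Corollary~\ref{cor} and Theorem~\ref{thm:hyper} give three repairs. Theorem~\ref{thm:binary} shows that the failure also occurs in ordinary logistic and probit regression.

The third contribution is the method. It follows the change of parameter strategy of~\cite{C12,CR} and adapts three ideas from other areas. We localize the posterior by an argument with growing windows, in the spirit of Ruelle's estimates for spin systems~\cite{Ruelle}. We evaluate the remainders by comparison with a linear smoother, as in filtering with small noise~\cite{Picard}. Finally, we replace translation by a coupling with a change of measure, as in~\cite{ATW}. It plays the role of Driver's quasi-invariant flow~\cite{Driver}, but stays close enough to a translation that the likelihood does not detect the difference.

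\subsection{Organization of the Rest of the Paper}

Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor}, and Section~\ref{sec:geom} proves Theorem~\ref{thm:geom}. Section~\ref{sec:ext} treats a prior on $c$ and binary regression. Section~\ref{sec:num} evaluates the limiting coverage on the sphere, and Section~\ref{sec:concl} lists open questions.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We write $c=c_n$, take $n$ large, and set
\[
N=\sqrt{nc},\qquad \eps=(c/n)^{1/4},\qquad \eta=\eps+\frac1{N\eps},\qquad \delta=\sqrt{c\eta}.
\]
A posterior path will fluctuate by about $\eps$ on time intervals of length $1/N$. The definitions and the range of $c$ give
\begin{equation}\label{eq:scales}
n\eps^2=N,\quad N\eps^2=c,\quad N^{-1}\le\eps\le N^{-1/4},\quad n^{-1/3}\le\eps\le n^{-1/6},\quad \eta\le2,\quad\delta^2=(1+c)\eps .
\end{equation}
Constants $C$ may change from line to line and never depend on $n$ or $c$. We write $\tO(a)$ for a quantity bounded in absolute value by $a\log^Cn$. An event concerning the data holds \emph{with high probability} (w.h.p.) if its $P_0^n$-probability is at least $1-C/\log^2n$.

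Section~\ref{sec:loc} confines the posterior to a thin tube around $f_0$, and Section~\ref{sec:coord} introduces coordinates in the tube. Sections~\ref{sec:ou} and~\ref{sec:lln} evaluate the second order terms. Section~\ref{sec:shift} constructs an approximate translation of the prior, and Section~\ref{sec:end} combines these steps.

We use one empirical process bound. Let $\G g=\sum_ig(t_i,y_i)-n\E g(t_1,y_1)$.

\begin{lemma}\label{lem:emp}
Let $g_x(t,y)$ be a bounded measurable vector-valued function that is Lipschitz in $x\in M$, uniformly in $(t,y)$. Then w.h.p., for all $x$ and all intervals $J\subset[0,1]$,
\[
|\G(1_J(t)g_x)|\le C\big(1+\sqrt{n|J|}\big)\log n .
\]
\end{lemma}

\begin{proof}
Bernstein's inequality and a union bound give this for $x$ in a $1/n$-net and for intervals with endpoints in $n^{-1}\mathbb Z$. They also show that each cell of this grid contains at most $C\log n$ predictors. Rounding $x$ and the endpoints of $J$ therefore changes the left side by at most $C\log n$.
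\end{proof}

\subsection{Localization of the Posterior}\label{sec:loc}

Let $N'=\lceil N\rceil$, $\tau_k=k/N'$, $J_k=[\tau_k,\tau_{k+1}]$ and $\Gamma=\log^4n$. Let $L_k$ be the part of $L$ that comes from the predictors in $J_k$. Choose the integer $j_*$ with $\eps^{-2}\le2^{j_*}<2\eps^{-2}$. For a continuous path $f$ define
\[
r_k=\frac{\dist_M(f(\tau_k),f_0(\tau_k))}{\eps},\qquad E_k=r_k^2+r_{k+1}^2,\qquad
H_k=\max_{1\le j\le j_*}\max_{J}\frac{\operatorname{diam}f(J)}{\eps2^{-j/2}},
\]
where $J$ ranges over the $2^j$ closed dyadic subintervals of $J_k$ of level $j$.

\begin{lemma}\label{lem:block}
For every $a>0$ there are $a',C>0$ such that w.h.p., for all $k$ and all $f$,
\[
-C(E_k+H_k^2+\Gamma)\le L_k(f)\le-a'E_k+aH_k^2+C\Gamma .
\]
\end{lemma}

\begin{proof}
Embed $M$ isometrically in a Euclidean space and apply Lemma~\ref{lem:emp} to $\nabla\ell$. Integration along a geodesic gives, for every dyadic $J$ of level $0\le j\le j_*$,
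\begin{equation}\label{eq:incr}
\big|\G\big(1_J(\ell(x,\cdot)-\ell(x',\cdot))\big)\big|\le C\dist_M(x,x')\,\eps^{-1}2^{-j/2}\log n .
\end{equation}
Let $f^j$ be the step function that takes, on each interval of level $j$, the value of $f$ at its left endpoint. By~\eqref{eq:incr}, passing from $f^{j-1}$ to $f^{j}$ changes $\G(1_{J_k}\ell(f^{j-1}(t),y))$ by at most $CH_k\log n$. By Lemma~\ref{lem:emp} with $g=1$, the block contains at most $C\eps^{-2}$ predictors. Since $\dist_M(f,f^{j_*})\le H_k\eps^2$, passing from $f^{j_*}$ to $f$ costs at most $CH_k$. The same reasoning applies to $f_0$, for which $H_k\le C/(N\eps)\le C$. One more use of~\eqref{eq:incr}, with $j=0$, yields
\[
\Big|L_k(f)+n\int_{J_k}\mathrm{KL}(f_0(t),f(t))\,p(t)\,dt\Big|\le C(1+r_k+H_k)\log^2n .
\]
For $t\in J_k$, the number $\dist_M(f(t),f_0(t))/\eps$ is within $C(H_k+1)$ of both $r_k$ and $r_{k+1}$. Also $n\eps^2|J_k|\in[1/2,1]$. Hence the integral term is at most $C(E_k+H_k^2+1)$. It is at least $b\,(E_k/4-C(H_k^2+1))$ for every sufficiently small $b>0$, with $C$ independent of $b$. Choose $b$ with $Cb\le a/2$ and apply Young's inequality.
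\end{proof}

\begin{proposition}\label{prop:loc}
W.h.p., $\Pi_c\big(d_\infty(f,f_0)>C\eps\log^2n\mid\text{\rm data}\big)\le e^{-\Gamma/2}$.
\end{proposition}

\begin{proof}
We use the standard estimates \cite{LY,Hsu}, valid for $0<\tau\le1$,
\[
C^{-1}e^{-C\dist_M(x,x')^2/\tau}\le p_\tau(x,x')\le C\tau^{-D/2}.
\]
Also, the range of a standard BM during a time $\tau\le1$ has diameter larger than $r\sqrt\tau$ with probability at most $Ce^{-r^2/C}$. This holds because the embedded BM has bounded drift and diffusion coefficients.

Let $W_{x,x'}$ be the unnormalized law of the prior bridge from $x$ to $x'$ on $J_k$. Its mass is $p_{c/N'}(x,x')$, and $c/N'\in[\eps^2/2,\eps^2]$. On the first half of $J_k$ it has density at most $C\eps^{-D}$ with respect to the diffusion started at $x$. By time reversal, the analogous statement holds on the second half. Each of the $O(n)$ intervals in the definition of $H_k$ lies in one half. Summing over them shows that, for a small constant $a>0$,
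\begin{equation}\label{eq:Hmom}
\int e^{2aH_k^2}\,dW_{x,x'}\le n^C .
\end{equation}
The mass of $W_{x,x'}$ is at least $e^{-C(E_k+1)}$. By~\eqref{eq:Hmom}, at least half of it lies on $\{H_k^2\le C(E_k+\log n)\}$. Thus Lemma~\ref{lem:block} implies that $\mathcal K_k(x,x')=\int e^{L_k}dW_{x,x'}$ satisfies
\begin{equation}\label{eq:kernel}
e^{-C_1(E_k+\Gamma)}\le\mathcal K_k(x,x')\le e^{-a'E_k+C_1\Gamma}.
\end{equation}
By the Markov property, the posterior density of $(f(\tau_k))_{k=0}^{N'}$ is proportional to $\prod_k\mathcal K_k$.

Fix $k$, put $r_j=0$ for $j\notin[0,N']$, and let $U_l=\sum_{|j-k|\le l}r_j^2$. With $\gamma=a'/(2C_1)$ and a large constant $C_2$, define
\[
A_l=\{U_{l+1}\le(1+\gamma)U_l,\ \ U_l\ge(1+\gamma)^lC_2\Gamma\},\qquad l\ge0 .
\]
If $r_k^2\ge C_2\Gamma$, then some $A_l$ occurs. Indeed, take the first $l$ that satisfies the first inequality; it exists because $U_l$ is eventually constant.

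Condition on the $f(\tau_j)$ with $|j-k|>l$, which fixes $U_{l+1}-U_l$. At most $2l+2$ kernels involve the remaining variables, and their product is at most $\exp(-a'U_l+C\Gamma(l+1))$. We bound the normalizing constant from below by integrating each remaining variable over $\{r_j\le1\}$, which has volume at least $\eps^D/C$. This gives the lower bound $\exp(-C_1(U_{l+1}-U_l)-C\Gamma(l+1))$. On $A_l$ the conditional density is therefore at most $\exp(-a'U_l/2+C\Gamma(l+1))$. Hence, for $C_2$ large,
\[
\Pi_c(A_l\mid\text{data})\le\exp\big(-\tfrac12a'(1+\gamma)^lC_2\Gamma+C\Gamma(l+1)\big)\le e^{-\Gamma(l+1)} .
\]
So $\max_kr_k^2<C_2\Gamma$ outside a set of posterior mass $CNe^{-\Gamma}$. Given such grid values, Lemma~\ref{lem:block}, \eqref{eq:Hmom} and~\eqref{eq:kernel} bound the posterior probability of $\{H_k^2>C_3\Gamma\}$ by $e^{-aC_3\Gamma+C\Gamma}$. This is at most $e^{-\Gamma}$ for $C_3$ large. The claim follows from $d_\infty(f,f_0)\le C\eps\max_k(1+r_k+H_k)$.
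\end{proof}

\subsection{Coordinates in the Tube}\label{sec:coord}

We identify $T_{f_0(t)}M$ with $\R^D$ through an orthonormal frame that is Lipschitz in $t$, such as a parallel frame. For paths near $f_0$ we write
\[
f(t)=\exp_{f_0(t)}(\eps X_s),\qquad s=Nt\in[0,N].
\]
Functions of $t$ are also viewed as functions of $s$. Lipschitz functions then have $s$-derivative $O(1/N)$. Unless indicated otherwise, integrals in $s$ are over $[0,N]$ and integrals in $t$ are over $[0,1]$. Let $\rho=\log^3n$ and $\TT=\{\max_s|X_s|<\rho\}$.

The normal coordinate $u=\eps X$ is a smooth function of the frame and of $f(t)$. By It\^o's formula, under the prior and in the time $t$ it has diffusion matrix $c\,g^{-1}(t,u)$ and drift $b_0+cb_1$. Here $g(t,u)=\Id+O(|u|^2)$ is the metric in normal coordinates, and $b_0,b_1$ are bounded with bounded $u$-derivatives. Consequently, while $|X|<\rho$,
\begin{equation}\label{eq:sde}
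dX=G_s(X)\,dw+\beta_s(X)\,ds,
\end{equation}
where $w$ is a standard BM in $\R^D$, $G=g^{-1/2}$, and
\begin{equation}\label{eq:coef}
|G_s(x)-\Id|\le C\eps^2|x|^2,\quad|\partial_xG_s(x)|\le C\eps^2|x|,\quad|\beta_s|\le C\eta,\quad|\partial_x\beta_s|\le C\eta\eps .
\end{equation}
Using a fixed cutoff in $u$, we extend the coefficients to bounded Lipschitz functions on $\R^D$ that satisfy~\eqref{eq:coef} and have $G^{-1}$ bounded.

Let $\Pb$ be the law of an independent pair $(X_0,w)$, where $X_0$ has its prior law conditioned on $|X_0|\le2\rho$. On this ball the density $\pi$ of $X_0$ satisfies $|\nabla\log\pi|\le C\eps$. Let $X$ solve~\eqref{eq:sde}. By uniqueness in law up to the exit time, the posterior conditioned on $\TT$ is the law of $X$ under
\[
d\Pb^*=Z^{-1}e^{L(X)}1_\TT\,d\Pb,\qquad Z=\E_\Pb[e^{L(X)};\TT].
\]
Proposition~\ref{prop:loc} allows us to replace the posterior by $\Pb^*$. It also gives, w.h.p.,
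\begin{equation}\label{eq:half}
\Pb^*(\max_s|X_s|\ge\rho/2)\le C/n .
\end{equation}
We say that a random variable is $O^*(a)$ if, for some $C$, w.h.p.\ its absolute value exceeds $a\log^Cn$ with $\Pb^*$-probability at most $C/n$.

Next we express the data in these coordinates. Let $s_i=Nt_i$, and let $\ell_i',\ell_i'',\ell_i'''$ be the derivatives at $u=0$ of $u\mapsto\ell(\exp_{f_0(t_i)}u,y_i)$. Let $\Lambda=(pI)^{1/2}$, evaluated along $f_0$. For a bounded function $g(t,y)$, define a signed measure on $[0,N]$ by $S_g(J)=\eps\,\G(1_{J}(Nt)g)$. Write $S_1,S_2,S_3$ for the cases $g=\ell',\ell'',\ell'''$. With $\delta_{s}$ the unit mass at $s$,
\begin{equation}\label{eq:S}
\eps\sum_i\ell_i'\delta_{s_i}=S_1,\qquad
\eps\sum_i\ell_i''\delta_{s_i}=S_2-\frac{\Lambda^2}{\eps}ds,\qquad
\eps\sum_i\ell_i'''\delta_{s_i}=S_3+\frac{pK}{\eps}ds .
\end{equation}
Let $\|S\|$ be the supremum of $|S(J)|$ over intervals of length at most $1$. By Lemma~\ref{lem:emp}, $\|S_g\|\le C\log n$ w.h.p.\ for each fixed $g$.

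For $s\le r$, let $\Phi(s,r)$ solve $\partial_s\Phi=\Lambda_s\Phi$ with $\Phi(r,r)=\Id$. Then $\partial_r\Phi=-\Phi\Lambda_r$. Since $\Lambda$ is uniformly positive definite and Lipschitz, Gronwall's inequality and Duhamel's formula give
\begin{equation}\label{eq:freeze}
|\Phi(s,r)|\le e^{-(r-s)/C},\qquad|\Phi(s,r)-e^{-(r-s)\Lambda_s}|\le CN^{-1}e^{-(r-s)/C}.
\end{equation}
We smooth vector-valued and matrix-valued measures, respectively, by
\[
RS(s)=\int_{(s,N]}\Phi(s,r)\,dS(r),\qquad R_0S(s)=\int_{(s,N]}e^{-(r-s)}dS(r).
\]
These satisfy $d(RS)=\Lambda\,RS\,ds-dS$ and $d(R_0S)=R_0S\,ds-dS$. Integration by parts on unit intervals shows that both are bounded by $C\|S\|$. We put $m=RS_1$ and $z=R_0S_2$, so that w.h.p.\ $|m|+|z|\le C\log n$.

\subsection{Comparison with a Linear Smoother}\label{sec:ou}

The data are now fixed. Let $T$ be the first time at which $|X|\ge\rho$, or $N$ if there is none. Set
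\[
\theta=-\Lambda X+m+\eps zX,\qquad
\mathcal E=\exp\Big(\int_0^T\ip{G\theta}{dw}-\frac12\int_0^T|G\theta|^2ds\Big),\qquad d\Q=\mathcal E\,d\Pb .
\]
The integrand is bounded, so $\Q$ is a probability measure. By Girsanov's theorem and~\eqref{eq:coef}, there is a $\Q$-BM $w'$ such that, up to time $T$,
\begin{equation}\label{eq:ou}
dX=(-\Lambda X+m+\beta')\,ds+G\,dw',\qquad|\beta'|\le C\eta+\tO(\eps).
\end{equation}
In particular, $\beta'$ is bounded and is $\tO(\eta)$.

\begin{lemma}\label{lem:compare}
Let $a_n=\frac12\int(|m|^2-\tr\Lambda)\,ds$. Then w.h.p.
\[
\log Z=a_n+\tO(N\eta)=\tO(N)\qquad\text{and}\qquad\Pb^*\le e^{\tO(N\eta)}\,\Q .
\]
Moreover, if $\chi$ is progressively measurable and w.h.p.\ $\chi=\tO(1)$ up to time $T$, then $\int_0^T\ip{\chi}{dw'}=O^*(N\sqrt\eta)$.
\end{lemma}

\begin{proof}
On $\TT$, Taylor's formula and~\eqref{eq:S} give
\[
L(X)=\int\ip{X}{dS_1}+\frac\eps2\int dS_2(X,X)-\frac12\int|\Lambda X|^2ds+\tO(N\eps).
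\]
Apply It\^o's formula to $-\frac12\ip{\Lambda X}{X}+\ip mX+\frac\eps2\ip{zX}{X}$. This quantity is $\tO(1)$, its gradient in $X$ is $\theta$, and its coefficients have finite variation. On $\TT$ we obtain
\[
\int\ip{X}{dS_1}+\frac\eps2\int dS_2(X,X)=\int\ip\theta{dX}+\int\Big(\ip{\Lambda m}{X}-\frac12\tr\Lambda\Big)ds+\tO(N\eps).
\]
Furthermore, $\int\ip\theta{dX}=\int\ip{G\theta}{dw}+\tO(N\eta)$ and $|G\theta|^2=|m-\Lambda X|^2+\tO(\eps)$. Completing the square gives
\begin{equation}\label{eq:tilt}
L(X)=\log\mathcal E+a_n+\tO(N\eta)\qquad\text{almost surely on }\TT .
\end{equation}

We claim that $\Q(\TT)\ge1/C$. By~\eqref{eq:ou}, for $s\le T$,
\[
X_s=\Phi(0,s)^\top X_0+\int_0^s\Phi(r,s)^\top(m+\beta')\,dr+\int_0^s\Phi(r,s)^\top G\,dw' .
\]
With $\Q$-probability $1-o(1)$, the martingale $\int G\,dw'$ oscillates by at most $\log n$ on every unit interval. Integration by parts then bounds the last term by $C\log n$. The middle term obeys the same bound. Since $\Q(|X_0|\le\rho/2)\ge1/C$, the claim follows. Together with~\eqref{eq:tilt}, it proves the first two assertions.

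Finally, $\Q(|\int_0^T\ip\chi{dw'}|>x)\le2\exp(-x^2/(N\log^Cn))$. Take $x=N\sqrt\eta\log^{C'}n$ with $C'$ large and use the bound on $\Pb^*$.
\end{proof}

The factor $e^{\tO(N\eta)}$ is large, so $\Q$ need not approximate the posterior. It is nevertheless small enough to transfer laws of large numbers.

\subsection{Evaluation of the Second Order Terms}\label{sec:lln}

We begin with a law of large numbers that involves only the data.

\begin{lemma}\label{lem:data}
Let $g(t,y)\in\R^D$ be bounded and let $\Sigma_g(t)=p(t)\E[g\,\ell'^\top\mid t]$. Let $m'(s)=\int_{(s,N]}k(s,r)\,dS_g(r)$, where $k$ is a deterministic matrix kernel with $|k(s,r)|\le Ce^{-(r-s)/C}$. Then w.h.p.
\[
\int\ip{m'}m\,ds=\int_0^N\!\!\int_s^N\tr\big(k(s,r)\Sigma_g(r)\Phi(s,r)^\top\big)\,dr\,ds+\tO(\sqrt N).
\]
\end{lemma}

\begin{proof}
Since $\E[\ell'\mid t]=0$ and $n\eps^2=N$, the double integral is the expectation of the left side. Write $m'=\sum_im_i'$ and $m=\sum_im_i$, where the $i$th terms are centered functions of the $i$th observation. They are bounded by $C\eps(e^{-|s-s_i|/C}+N^{-1})$. Hence $u_{ij}=\int\ip{m_i'}{m_j}ds$ is bounded by $C\eps^2(e^{-|s_i-s_j|/C}+N^{-1})$. For $i\ne j$ we get $\E u_{ij}^2\le C\eps^4/N$, and such terms are uncorrelated unless their unordered index pairs agree. The diagonal terms are independent. The variance of $\sum_{i,j} u_{ij}$ is thus at most $Cn^2\eps^4/N+Cn\eps^4\le CN$. Chebyshev's inequality completes the proof.
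\end{proof}

In our applications all coefficients are Lipschitz in $t$. By~\eqref{eq:freeze}, we may then freeze them at $s$ and extend the inner integral to infinity, with a total error $O(1)$. For $k=\Phi$, the identity $\int_0^\infty e^{-2r\Lambda}dr=\frac12\Lambda^{-1}$ gives
\begin{equation}\label{eq:mm}
\int\ip{RS_g}{m}\,ds=\frac N2\int\tr(\Lambda^{-1}\Sigma_g)\,dt+\tO(\sqrt N).
\end{equation}

Let $\Theta_{jkl}=\E[\ell''_{jk}\ell'_l\mid t]$. In any chart, $I_{jk}(x)=-\int(\partial_j\partial_k\ell)\,q(x,\cdot)$. Differentiating at the center of normal coordinates yields
\begin{equation}\label{eq:bartlett}
\Theta_{jkl}=-\nabla_lI_{jk}-K_{jkl}.
\end{equation}

\begin{lemma}\label{lem:lln}
Let $A(t)$ be a Lipschitz family of symmetric matrices. Then
\begin{align}
\frac1N\int dS_2(\xi,X)&=\frac12\int p\,\xi_j\Theta_{jkl}(\Lambda^{-1})_{kl}\,dt+O^*(\sqrt\eta),\label{eq:l1}\\
\frac1N\int\ip{AX}X\,ds&=\frac34\int\tr(A\Lambda^{-1})\,dt+O^*(\sqrt\eta),\label{eq:l2}\\
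\frac1N\int dS_3(\xi,X,X)&=O^*(1).\label{eq:l3}
\end{align}
\end{lemma}

\begin{proof}
We apply It\^o's formula with~\eqref{eq:ou}. In each application the boundary terms are $\tO(1)$, and the stochastic integral is $O^*(N\sqrt\eta)$ by Lemma~\ref{lem:compare}.

Let $S$ be a vector-valued measure, determined by the data, with $\|S\|=\tO(1)$ w.h.p. In the differential of $\ip{RS}{X}$ the two terms that contain $\Lambda$ cancel. Therefore
\begin{equation}\label{eq:key}
\int\ip X{dS}=\int\ip{RS}{m}\,ds+O^*(N\sqrt\eta).
\end{equation}
Taking $S=S_g$ with $g=\ell''\xi$ and using~\eqref{eq:mm} proves~\eqref{eq:l1}.

For~\eqref{eq:l2}, let $\tilde A=\int_0^\infty e^{-r\Lambda}Ae^{-r\Lambda}dr$. It is Lipschitz in $t$, solves $\Lambda\tilde A+\tilde A\Lambda=A$, and has trace $\frac12\tr(A\Lambda^{-1})$. The differential of $\ip{\tilde AX}X$ gives
\[
\int\ip{AX}X\,ds=\int\tr\tilde A\,ds+\int\ip{X}{2\tilde Am}\,ds+O^*(N\sqrt\eta).
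\]
We apply~\eqref{eq:key} to $dS=2\tilde Am\,ds$. By Fubini's theorem, $RS$ has the form required in Lemma~\ref{lem:data}, with
\[
g=\ell',\qquad\Sigma_g=\Lambda^2,\qquad k(s,r)=2\int_s^r\Phi(s,v)\tilde A_v\Phi(v,r)\,dv .
\]
With frozen coefficients, the inner integral in that lemma equals
\[
2\int_0^\infty\!\!\int_0^r\tr\big(e^{-v\Lambda}\tilde Ae^{-(r-v)\Lambda}\Lambda^2e^{-r\Lambda}\big)\,dv\,dr
=2\int_0^\infty r\tr\big(\tilde A\Lambda^2e^{-2r\Lambda}\big)\,dr=\frac12\tr\tilde A .
\]
The total integrand is $\frac32\tr\tilde A=\frac34\tr(A\Lambda^{-1})$, which proves~\eqref{eq:l2}.

For~\eqref{eq:l3}, let $z'=R_0S_g$ with $g=\ell'''(\xi,\cdot,\cdot)$. The differential of $\ip{z'X}{X}$ consists of $-dS_3(\xi,X,X)$, a drift that is $\tO(1)$, and a stochastic integral.
\end{proof}

\begin{remark}
Let $c$ be fixed and take $A=p\Id$ in~\eqref{eq:l2}. Under the posterior,
\[
\sqrt n\int\dist_M(f,f_0)^2\,p\,dt\longrightarrow\frac{3\sqrt c}4\int\sqrt p\,\tr I^{-1/2}(f_0)\,dt .
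\]
So the posterior concentrates near an $L_2$ sphere around $f_0$ whose radius is explicit.
\end{remark}

\subsection{An Approximate Translation of the Prior}\label{sec:shift}

Fix $h\in\R$ and let $v=h\xi/\sqrt N$. In the coordinate $u$, this is the displacement $h\xi/\sqrt n$. Constants may now depend on $h$. In general, $X+v$ has the wrong quadratic variation for a solution of~\eqref{eq:sde}. We correct this with a strongly damped process $\zeta$.

\begin{lemma}\label{lem:shift}
There are a continuous process $\widetilde X=X+v+\zeta$ and a random variable $\mathcal D\ge0$, both functions of $(X_0,w)$, such that
\begin{equation}\label{eq:cov}
\E_\Pb\,\mathcal F(X)\ge\E_\Pb[\mathcal F(\widetilde X)\,\mathcal D;\TT]
\end{equation}
for every measurable $\mathcal F\ge0$, and
\[
\max_s|\zeta_s|=O^*(\eps^{5/2}),\quad\int|\zeta|^2ds=O^*(\eps^5),\quad\sum_i|\zeta_{s_i}|^2=O^*(\eps^3),\quad\log\mathcal D=O^*(\delta).
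\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\zeta$ solve
\[
d\zeta=-\eps^{-1}\zeta\,ds+\Xi\,dw,\qquad\Xi=G(X+v+\zeta)-G(X),\qquad\zeta_0=0,
\]
up to the time $T'$, the minimum of $T$ and the first time at which $|\zeta|=N^{-1/2}$. Until then, $\widetilde X=X+v+\zeta$ satisfies
\[
d\widetilde X=G(\widetilde X)(dw+\lambda\,ds)+\beta(\widetilde X)\,ds,\qquad
\lambda=G(\widetilde X)^{-1}\big(\beta(X)-\beta(\widetilde X)+\dot v-\eps^{-1}\zeta\big).
\]
After $T'$ we put $\lambda=0$, continue $\widetilde X$ by the same equation, and set $\zeta=\widetilde X-X-v$. Define
\[
\mathcal D=\frac{\pi(X_0+v_0)}{\pi(X_0)}\exp\Big(-\int\ip\lambda{dw}-\frac12\int|\lambda|^2ds\Big).
\]
The process $\lambda$ is bounded. Given $X_0$, Girsanov's theorem shows that under the exponential weight $\widetilde X$ solves~\eqref{eq:sde} from $X_0+v_0$. A change of variable in $X_0$ gives~\eqref{eq:cov}.

\emph{Reduction to the prior.} By Lemma~\ref{lem:compare}, there is a constant $k$ with $Z\ge\exp(-N\log^{k-1}n)$ w.h.p. Suppose that an event $\mathcal B$ depends on $(X_0,w)$ and the predictors, but not on the responses, and that $\Pb(\mathcal B)\le C\exp(-N\log^kn)$. Given the path and the predictors, $e^L$ has mean $1$. By Markov's inequality, $\E_\Pb[e^L;\mathcal B\cap\TT]\le n\Pb(\mathcal B)$ w.h.p., and hence $\Pb^*(\mathcal B)\le1/n$. It is therefore enough to prove the four bounds on $\TT$ outside such events, which we call negligible.

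\emph{The maximum of $\zeta$.} Before $T'$, \eqref{eq:coef} bounds the Hilbert--Schmidt norm of $\Xi$ by $\omega=C\eps^2\rho N^{-1/2}$. Outside a negligible event, the martingale $\int_0^{\cdot\wedge T'}\Xi\,dw$ oscillates by at most $\tO(\omega\sqrt{\eps N})=\tO(\eps^{5/2})$ on every interval of length $\eps$. Integration by parts in $\zeta_s=\int_0^se^{-(s-r)/\eps}\Xi\,dw$ gives the same bound for $\max_{s\le T'}|\zeta_s|$. By~\eqref{eq:scales}, this bound is less than $N^{-1/2}$. Thus $T'=N$ on $\TT$, outside a negligible event.

\emph{The two quadratic bounds.} Let $\nu$ be a finite positive measure on $(0,N]$. Put $\varpi(s)=\int_{(s,N]}e^{-(r-s)/\eps}d\nu(r)$ and $\bar\varpi=\sup\varpi$. It\^o's formula for $\varpi|\zeta|^2$ gives
\[
\int_{(0,T']}|\zeta|^2d\nu+\frac1\eps\int_0^{T'}\varpi|\zeta|^2ds\le\bar\varpi\omega^2N+\mathcal M,\qquad
\mathcal M=2\int_0^{T'}\varpi\ip\zeta{\Xi\,dw}.
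\]
Here $\langle\mathcal M\rangle\le4\bar\varpi\omega^2\int_0^{T'}\varpi|\zeta|^2ds$. We use the inequality $\Pb(\mathcal M\ge\frac b2\langle\mathcal M\rangle+x)\le e^{-bx}$ with $b=(2\eps\bar\varpi\omega^2)^{-1}$ and $x=\bar\varpi\omega^2N$. It shows that
\[
\int_{(0,T']}|\zeta|^2d\nu\le2\bar\varpi\omega^2N=\tO(\bar\varpi\eps^4)
\]
outside an event of probability at most $e^{-N/(2\eps)}$, which is negligible. For Lebesgue measure, $\bar\varpi\le\eps$. For $\nu=\sum_i\delta_{s_i}$, Lemma~\ref{lem:emp} shows that w.h.p.\ every interval of length $\eps$ contains at most $C/\eps$ of the $s_i$. Hence $\bar\varpi\le C/\eps$. This proves both bounds.

\emph{The density.} Before $T'$ we have $|\lambda|\le C(\eta\eps N^{-1/2}+N^{-3/2}+|\zeta|/\eps)$, and $\eta\eps=\eps^2+N^{-1}$. So $\int|\lambda|^2ds=\tO(\eps^3+N^{-2})$ outside a negligible event. By the exponential martingale inequality, outside another negligible event,
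\[
\int\ip\lambda{dw}=\tO\big(\sqrt{N\eps^3+N^{-1}}\big)=\tO(\delta).
\]
The logarithm of the ratio of initial densities is $O(\eps N^{-1/2})$ on $\TT$. This completes the proof.
\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:main}}\label{sec:end}

Split the bias as $B(f_0)=B_1+B_2$, where
\[
B_1=\int p\,\xi_j(\Lambda^{-1})_{kl}\Big(\frac12\Theta_{jkl}+\frac38K_{jkl}\Big)dt,\qquad
B_2=\frac38\int\tr(\Lambda^{-1}\nabla^2\psi)\,dt .
\]
This agrees with~\eqref{eq:operator} by~\eqref{eq:bartlett}, because $p\xi=I^{-1}\nabla\psi$ and $\Lambda^{-1}=p^{-1/2}I^{-1/2}$. Let $W_n=\sqrt n(\widehat\Psi_n-\Psi(f_0))$ and
\[
Y(X)=N^{-1/2}\int\ip{\nabla\psi}X\,ds-W_n-\sqrt c\,B_1 .
\]
On $\TT$, Taylor's formula gives
\[
\sqrt n(\Psi(f)-\Psi(f_0))=N^{-1/2}\int\ip{\nabla\psi}X\,ds+\frac{\sqrt c}{2N}\int\nabla^2\psi(X,X)\,ds+\tO(\sqrt c\,\eps).
\]
By~\eqref{eq:l2}, $Y_n=Y(X)+O^*(\delta)$. It thus suffices to study $Y=Y(X)$.

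W.h.p., $n^{-1}\sum_i\ell_i''(\xi,\xi)=-V+\tO(n^{-1/2})$. Another Taylor expansion on $\TT$, with $\xi$ and $X$ evaluated at $s_i$ in the $i$th term, gives
\[
L(X+v)-L(X)=\frac h{\sqrt n}\sum_i\Big(\ip{\ell_i'}\xi+\eps\ell_i''(\xi,X)+\frac{\eps^2}2\ell_i'''(\xi,X,X)\Big)-\frac{h^2V}2+\tO\big((1+\sqrt c)\eps\big).
\]
By~\eqref{eq:S}, $\Lambda^2\xi=\nabla\psi$ and $n^{-1/2}=\sqrt c/N$, the coefficient of $h$ equals
\[
W_n-N^{-1/2}\!\int\ip{\nabla\psi}X\,ds+\frac{\sqrt c}N\Big(\int dS_2(\xi,X)+\frac12\int pK(\xi,X,X)\,ds+\frac\eps2\int dS_3(\xi,X,X)\Big).
\]
By Lemma~\ref{lem:lln}, this is $-Y+O^*(\delta)$. By~\eqref{eq:half} and Lemma~\ref{lem:shift}, both $X+v$ and $\widetilde X$ lie in $\TT$ with $\Pb^*$-probability at least $1-C/n$. In that case the Cauchy--Schwarz inequality gives
\[
|L(\widetilde X)-L(X+v)|\le C\eps\sum_i|\zeta_{s_i}|=O^*(\sqrt n\,\eps^{5/2})=O^*(\delta).
\]
It also gives $Y(\widetilde X)=Y+hV+O^*(\eps^{5/2})$.

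Now apply~\eqref{eq:cov} to $\mathcal F=\varphi(Y)e^L1_\TT$ with $\varphi\ge0$, and divide by $Z$. We obtain a data event $\Omega_n(h,c)$ of high probability on which all the estimates above hold and
\begin{equation}\label{eq:final}
\E^*\varphi(Y)\ge e^{-\delta\log^Cn}\,\E^*\big[\varphi(Y+hV+o(1))\,e^{-hY-h^2V/2};\mathcal G_h\big].
\end{equation}
Here $\Pb^*(\mathcal G_h)\ge1-C/n$, and the term $o(1)$ is uniform on $\mathcal G_h$. Taking $\varphi=1$ and $h=\pm1$ gives, for all $x>0$,
\begin{equation}\label{eq:tight}
\Pb^*(|Y|>x+\delta\log^Cn)\le2e^{V/2-x}+C/n .
\end{equation}
If $c\ge1$, then $\delta/\sqrt c\le\sqrt{2\eps}$. Hence~\eqref{eq:tight} proves part (b).

For part (a), the condition $c\le n^{1/6}$ gives $\delta^2\le2n^{-1/24}$, so $\delta\log^Cn\to0$. We use the following deterministic statement.

\medskip\noindent\textbf{Claim.} \emph{Consider a sequence of data sets and of scales $c\in[n^{-1/3},n^{1/6}]$. Suppose that, for every rational $h$, the data eventually lie in $\Omega_n(h,c)$. Then the $\Pb^*$-law of $Y$ converges to $\mathcal N(0,V)$.}
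\medskip

Indeed, the laws are tight by~\eqref{eq:tight}. Let $\nu$ be a limit point. For a Radon measure $\nu'$ define $\mathsf T_h\nu'$ by
\[
\int\varphi\,d(\mathsf T_h\nu')=\int\varphi(y+hV)\,e^{-hy-h^2V/2}\,d\nu'(y).
\]
Using continuous compactly supported $\varphi\ge0$ in~\eqref{eq:final} gives $\nu\ge\mathsf T_h\nu$ for all rational $h$. The map $\mathsf T_h$ preserves order and has inverse $\mathsf T_{-h}$. Applying it to $\nu\ge\mathsf T_{-h}\nu$ shows that $\mathsf T_h\nu=\nu$. Comparing total masses gives $\int e^{-hy}d\nu=e^{h^2V/2}$ for all rational $h$. Thus $\nu=\mathcal N(0,V)$, which proves the claim.

By the Borel--Cantelli lemma and a diagonal argument, every subsequence has a further subsequence along which the hypothesis of the claim holds almost surely. This proves convergence in probability, and hence part (a). \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), the endpoints of the interval are
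\[
\Psi(f_0)+n^{-1/2}\big(W_n+\sqrt c\,B(f_0)\pm z_{\alpha/2}\sqrt V+o_P(1)\big),
\]
and $W_n$ converges in law to $\mathcal N(0,V)$. This gives the formula. The standard normal mass of an interval of given length is largest exactly when the interval is centered at $0$. In case (b), both endpoints equal $\Psi(f_0)+\sqrt{c_n/n}\,(B(f_0)+o_P(1))$. For (c), note that $B$ is Lipschitz with respect to $d_\infty$. By Proposition~\ref{prop:loc}, $\sqrt{c_n}\,|B(f)-B(f_0)|=\tO(\sqrt{c_n}\,\eps)=o(1)$ with posterior probability tending to $1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:geom}}\label{sec:geom}

\subsection{Proof of Parts (a) and (b)}

Suppose that $\psi(t_0,\cdot)$ is nonconstant. The operator $\LL$ is elliptic and has no term of order zero. By the strong maximum principle \cite[Theorem~3.5]{GT}, a function on the compact connected manifold $M$ with $\LL\psi\ge0$ everywhere is constant. The same holds with $\le$. Therefore both open sets $\{\pm\LL\psi(t_0,\cdot)>0\}$ are nonempty.

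The gradient $\nabla\psi(t_0,\cdot)$ cannot vanish identically on either set, since $\LL\psi(t_0,\cdot)$ would then vanish there too. By continuity, there are points $x_\pm$, a number $a>0$ and an interval $J$ of positive length such that
\[
\pm\LL\psi(t,x_\pm)\ge a\quad\text{and}\quad\nabla\psi(t,x_\pm)\ne0\qquad\text{for }t\in J .
\]
Let $f_-\equiv x_-$. Let $f_+$ be a Lipschitz curve that equals $x_-$ outside $J$ and equals $x_+$ on all but a sufficiently small part of $J$. Then $B(f_+)>B(f_-)$, so one of these values is nonzero. Both curves have $V>0$. Since $B$ and $V$ are $d_\infty$-continuous, part (a) follows from Corollary~\ref{cor}.

In the model~\eqref{eq:heat}, isometries preserve $I$ and $K$. On a symmetric space, the geodesic symmetry at $x$ is an isometry that acts as $-\Id$ on $T_xM$. Hence the $3$-tensors $\nabla I$ and $K$ vanish, which proves part (b).

\subsection{Proof of Part (c)}

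We use three known facts. Let $\mathrm{Rm}$ be the curvature tensor, with the sign for which $\mathrm{Rm}(u,v,v,u)$ is the sectional curvature when $u,v$ are orthonormal. Let $O_k$ denote a smooth function of $x\in M$ and $u,v\in T_xM$ that vanishes to order $k$ at $u=v=0$.
\begin{enumerate}
\item[(i)] For small $u$ and $v$ (see \cite{Brewin,Pennec}),
\[
\dist_M(\exp_xu,\exp_xv)^2=|u-v|^2-\tfrac13\mathrm{Rm}(u,v,v,u)-\tfrac1{12}(\nabla_{u+v}\mathrm{Rm})(u,v,v,u)+O_6 .
\]
\item[(ii)] Near the diagonal, $p_\tau(x',y)=(2\pi\tau)^{-D/2}e^{-\dist_M(x',y)^2/(2\tau)}\mathcal A(\tau,x',y)$, where $\mathcal A$ is smooth up to $\tau=0$. Moreover, $\mathcal A(0,x',y)^{-2}$ is the Jacobian of $\exp_{x'}$ at $\exp_{x'}^{-1}y$ (see~\cite{Ludewig}).
\item[(iii)] For each $k$ and all $\tau\le1$, $|\nabla_x^k\log p_\tau(x,y)|\le C_k\tau^{-k}$ on $M\times M$ (see~\cite{ST}).
\end{enumerate}
The Jacobian of the exponential map at $v$ is $1-\frac16\Ric(v,v)-\frac1{12}(\nabla_v\Ric)(v,v)+O(|v|^4)$. Moving the base point from $\exp_xu$ to $x$ gives
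\[
\log\mathcal A(0,\exp_xu,\exp_xv)=\tfrac1{12}\Ric(v-u,v-u)+\tfrac1{24}(\nabla_{u+v}\Ric)(v-u,v-u)+O_4 .
\]
Let $y=\exp_xv$. Differentiating in $u$ at $0$, we obtain for unit vectors $u$
\begin{align*}
\ell''(u,u)&=-\frac{1}{\sigma^2}+\frac{\mathrm{Rm}(u,v,v,u)}{3\sigma^2}+\frac{\Ric(u,u)}6+O\Big(\frac{|v|^3}{\sigma^2}+|v|+\sigma^2\Big),\\
\ell'''(u,u,u)&=\frac{(\nabla_u\mathrm{Rm})(u,v,v,u)}{4\sigma^2}+\frac{(\nabla_u\Ric)(u,u)}4+O\Big(\frac{|v|^3}{\sigma^2}+|v|+\sigma^2\Big).
\end{align*}
Split the integrals that define $I$ and $K$ by a smooth cutoff in $\dist_M(x,y)$. The region away from the diagonal has probability at most $Ce^{-1/(C\sigma^2)}$. By (iii), it contributes less than any power of $\sigma$ to $I$, $\nabla I$ and $K$. Near the diagonal, substitute $v=\sigma v'$. By (ii), the density of $v'$ is the standard normal density times $1+O(\sigma^2(1+|v'|^2))$. Taking expectations gives
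\[
I=\sigma^{-2}\Id-\tfrac12\Ric+O(\sigma),\qquad K(u,u,u)=\tfrac12(\nabla_u\Ric)(u,u)+O(\sigma).
\]
After this substitution, the near-diagonal part of $\sigma^2I$ is smooth in $(\sigma,x)$ up to $\sigma=0$. Its expansion can therefore be differentiated in $x$, and $\nabla I=-\frac12\nabla\Ric+O(\sigma)$. By polarization and the contracted Bianchi identity,
\[
\nabla_kI_{jk}=-\tfrac14\nabla_j\Scal+O(\sigma),\qquad K_{jkk}=\tfrac13\nabla_j\Scal+O(\sigma).
\]
Finally, $I^{-1/2}=\sigma\Id+\frac14\sigma^3\Ric+O(\sigma^4)$ and $I^{-1}=\sigma^2\Id+O(\sigma^4)$. Substitution in~\eqref{eq:operator} proves part (c), since $-\frac12(-\frac14+\frac1{12})=\frac1{12}$. \qed

\section{Extensions of the Limit Law}\label{sec:ext}

We give two extensions. The first lets the data choose the speed. The second concerns real-valued regression functions.

\subsection{A Prior on the Speed $c$}

Let $\mathcal C_n=\{2^jn^{-1/3}:j=0,1,\dots\}\cap[0,n^{1/3}]$, and let $\mathfrak m(c)=\int e^Ld\Pi_c$ be the marginal likelihood ratio.

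\begin{theorem}\label{thm:hyper}
Let Assumption~\ref{ass} hold. Suppose that $c$ has the uniform prior on $\mathcal C_n$, or that $c$ is chosen to maximize the marginal likelihood over $\mathcal C_n$. Then the BvM theorem holds for every integral functional.
\end{theorem}

\begin{proof}
The grid has $O(\log n)$ points, and the constants of Section~\ref{sec:main} do not depend on $c$. So each high probability event of that section holds for all $c\in\mathcal C_n$ at once, with probability tending to $1$.

The conditioning of $X_0$ in Section~\ref{sec:coord} is on an event of prior probability at least $n^{-C}$. Thus Proposition~\ref{prop:loc} gives $\log\mathfrak m(c)=\log Z+O(\log n)$. Lemma~\ref{lem:compare} and~\eqref{eq:mm} with $g=\ell'$ then give
\[
\log\mathfrak m(c)=-\frac N4\int\tr\Lambda\,dt+\tO(N\eta+\sqrt N).
\]
For $c=n^{-1/3}$ this is $\tO(n^{1/3})$. For $c\ge n^{-1/4}$ we have $N\ge n^{3/8}$ and $\eta\le2n^{-1/16}$, so it is at most $-n^{3/8}/C$. Hence the posterior of $c$ concentrates on $\{c<n^{-1/4}\}$, and the maximizer lies there with probability tending to $1$.

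On this set $\sqrt c\,B(f_0)\to0$ uniformly. Apply the claim of Section~\ref{sec:end} to the value of $c$ in this part of the grid for which the posterior law of $\sqrt n(\Psi(f)-\widehat\Psi_n)$ is farthest from $\mathcal N(0,V)$. It shows that the convergence is uniform in $c$. The convergence therefore holds for mixtures over $c$ as well.
\end{proof}

\subsection{Binary Regression on the Real Line}

Let $f_0:[0,1]\to\R$ be Lipschitz, let $p$ be as before, and let $y_i\in\{0,1\}$ with $\Pr(y_i=1\mid t_i)=F(f_0(t_i))$. We assume that $F:\R\to(0,1)$ is smooth, that $F'>0$, and that $F$ and $1-F$ are log-concave. This covers the logistic and probit links. The prior is $\sqrt{c_n}$ times a standard BM plus an independent standard normal constant. The Lipschitz conditions on $\psi$ are required locally in $x$. Let $\vartheta=\log(F/(1-F))$.

\begin{theorem}\label{thm:binary}
Theorem~\ref{thm:main} and Corollary~\ref{cor} hold in this model, with
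\begin{equation}\label{eq:binary}
\LL\psi=\frac{3}{8\sqrt{F'\vartheta'}}\Big[\psi''-\Big(\frac{F''}{F'}+\frac{2\vartheta''}{3\vartheta'}\Big)\psi'\Big].
\end{equation}
Let $c>0$ be fixed. The BvM theorem for $\int\psi_0(f(t))p(t)\,dt$ holds at every Lipschitz $f_0$ if and only if $\psi_0'$ is a constant multiple of $F'\,(\vartheta')^{2/3}$. For the overall success probability $\int F(f(t))p(t)\,dt$, this happens if and only if $\vartheta$ is affine, that is, if and only if the link is logistic.
\end{theorem}

\begin{proof}
Sections~\ref{sec:coord}--\ref{sec:end} involve only the tube. It is therefore enough to show that w.h.p.\ $\mathcal P(r_n)\ge1-C/n$, where $r_n=C\eps\log^2n$ and $\mathcal P(r)$ is the posterior probability of $\{\|f-f_0\|_\infty\le r\}$.

Embed the interval $\mathcal I=[\min f_0-1,\max f_0+1]$ isometrically in a long circle $M$. Extend $x\mapsto(F(x),1/2)$ from $\mathcal I$ to a smooth embedding of $M$ in $(0,1)^2$. Two independent Bernoulli variables with these success probabilities form a model on $M$ that satisfies Assumption~\ref{ass}. For paths in $\mathcal I$ the second variable is a fair coin, so the likelihood ratios are those of the original model. On $\{\|f-f_0\|_\infty\le1\}$ the two priors differ only by an initial density that is bounded above and below. Proposition~\ref{prop:loc} thus gives, w.h.p.,
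\[
\log\mathcal P(1)-\log\mathcal P(r_n)\le Ce^{-\Gamma/2}.
\]
The posterior on the real line is a Gaussian measure weighted by a log-concave function. It is therefore a log-concave measure~\cite{Borell}, and $\log\mathcal P$ is concave. Consequently,
\[
\log\mathcal P(n^2)-\log\mathcal P(r_n)\le Cn^2e^{-\Gamma/2}\le1/n .
\]
The likelihood is at most $1$. Its prior mean is at least $e^{-Cn}$, as one sees by restricting to $\|f\|_\infty\le1$. The prior probability of $\|f-f_0\|_\infty>n^2$ is at most $e^{-n^3}$ for large $n$. Hence $\mathcal P(n^2)\ge1-1/n$, and the required bound follows.

The derivative of $\mathrm{KL}(x,x+u)$ in $u$ is $(F(x+u)-F(x))\,\vartheta'(x+u)$. Thus $I=F'\vartheta'$ and $K=-F''\vartheta'-2F'\vartheta''$, and~\eqref{eq:operator} becomes~\eqref{eq:binary}. By considering constant curves, we see that $B$ vanishes at all $f_0$ exactly when $\LL\psi_0=0$. Solving this equation proves the last two statements.
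\end{proof}

In particular, the BvM theorem fails at some constant $f_0$ for the overall success probability in probit regression. It also fails for the average log-odds in logistic regression, although this is a linear functional of a Gaussian process.

\section{A Numerical Illustration}\label{sec:num}

We evaluate the limit in Corollary~\ref{cor} in a simple case. Take the model~\eqref{eq:heat} on the unit sphere $\mathbb S^2$, with uniform predictors and the standard prior $c=1$. Let $\psi$ be the height above the equatorial plane. Let $f_0$ be any Lipschitz curve that stays at angle $\phi$ from the north pole.

By symmetry, $I=\iota\Id$ for a constant $\iota>0$. Since $\Delta\psi=-2\psi$, Theorem~\ref{thm:geom}(b) gives $B(f_0)=-\frac34\iota^{-1/2}\cos\phi$. Also $V=\iota^{-1}\sin^2\phi$. The standardized bias is therefore $-\frac34\cot\phi$, whatever the noise level. The limiting coverage of the $95\%$ credible interval for the average height is as follows.
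\begin{center}
\begin{tabular}{c|ccccc}
$\phi$&$90^\circ$&$60^\circ$&$45^\circ$&$30^\circ$&$15^\circ$\\\hline
limiting coverage&0.95&0.93&0.88&0.75&0.20
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

We found the limiting posterior law of integral functionals under BM priors on compact manifolds. Their credible intervals have the efficient length, but their centers are displaced by $\sqrt{c_n/n}\,B(f_0)$. At a fixed speed, no choice of metric or of nonconstant integrand removes this displacement for all curves. A slower BM, a prior on the speed, or subtraction of the bias restores the nominal coverage. Three questions remain open.

\subsection{The Discretized Prior}
We treated only the continuous prior. For the discretized prior of~\cite{WL} with sidelength comparable to $1/N$, we expect the coefficients of $\LL$ to depend on the ratio of these two lengths.

\subsection{Rough Regression Curves}
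Our proof uses the Lipschitz property of $f_0$. If $f_0$ is itself drawn from the prior, then credible intervals have exact coverage on average. The bias should therefore depend on the quadratic variation of $f_0$, and it would be interesting to find this dependence.

\subsection{Several Predictors}
The comparison in Section~\ref{sec:ou} and the coupling in Section~\ref{sec:shift} rely on the order of the interval. A limit law for manifold-valued random fields would need a replacement for both.

\end{document}
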